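# BEYOND THE AFFINE-EQUIVARIANT SPATIAL MEDIAN: OPTIMAL RATES FOR THE CENTRE OF A ROUGH DIRECTIONALLY SYMMETRIC DENSITY

Claude

*Autonomous unpublished manuscript*

## Summary

The affine-equivariant spatial median estimates the centre of a directionally symmetric density at the rate $n^{-1/2}$. This paper determines how far that rate can be improved for rough densities on $\mathbb R^d$, $d\ge2$. The densities have bounded support and are Hölder continuous of order $s\in(0,1)$, and their weighted integrals along lines through the centre are no smoother than that. The last condition holds on a set that is open and dense in the Hölder norm. On classes of such densities with a sufficiently large class constant, the minimax rate is shown to be $n^{-(d+1)/(4s+2d-2)}$ if $4s+d>3$, and $n^{-2/(4s+1)}$ if $d=2$ and $s<1/4$. In the remaining case, $d=2$ and $s=1/4$, it lies between $1/(n\ln n)$ and $1/n$. The upper bounds are attained by an affine-equivariant refinement of the spatial median. The same rates govern the multi-sample location problem.

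*Key words:* affine-equivariant spatial median; directional symmetry; minimax lower bound; multi-sample location problem.

## 1. Introduction

A distribution is directionally symmetric around $\mu$ if an observation, seen from $\mu$, is as likely to lie in any set of directions as in the opposite set. The point $\mu$ is then the spatial median in every linear coordinate system. Rublík & Somorčík (2011) used this fact to prove that the spatial median, standardized by a suitable scatter estimate, is affine-equivariant and asymptotically normal at the rate $n^{-1/2}$. From it they built affine-invariant multi-sample tests that detect shifts of order $n^{-1/2}$. They require the density to be locally bounded, but not to be smooth.

For a density with finite Fisher information this rate cannot be improved in the local minimax sense. For a rough density the situation is different. Imagine a planar density with fine streaks radiating from its centre. Seen from $\mu$, opposite narrow sectors carry the same probability. Seen from a nearby point, the streaks no longer line up and the balance is upset. Narrow sectors can therefore locate $\mu$ more precisely than the single average direction used by the spatial median. However, the streaks are unknown, and the finest of them cannot be learnt from the sample.

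In this paper we find where these two effects balance, for densities of bounded support whose roughness has a given order $s$. We prove a lower bound for all estimators and construct an affine-equivariant estimator that attains it, apart from a logarithmic gap in one boundary case. The rate is faster than $n^{-1/2}$ in every dimension. In the plane it is faster than $1/n$ when $s<1/4$.

Other estimators of the centre include the medians of Liu (1990), Chakraborty, Chaudhuri & Oja (1998) and Hettmansperger & Randles (2002); see also Möttönen, Nordhausen & Oja (2010). Their published asymptotic theory is at the rate $n^{-1/2}$. We are not aware of published minimax rates of another order under directional symmetry.

The closest earlier work is univariate. Fast rates for a known density with singularities are treated by Ibragimov & Has'minskii (1981). For an unknown symmetric density, Stone (1975) attains the Fisher information bound, and Gupta, Lee & Price (2023) attain a smoothed version of it in finite samples. Compton & Valiant (2025) show that the two-point testing rate is nearly attainable for symmetric mixtures of log-concave densities, but not for all symmetric unimodal densities. Our lower bound is related in spirit to their negative result. It is multivariate, and its exponent is matched by an estimator that needs only directional symmetry.

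Several of our tools are borrowed. The roughness condition is an $L_2$ analogue of the self-similarity conditions of Picard & Tribouley (2000) and Giné & Nickl (2010). Mixing over randomly signed bumps goes back to Ingster (1987) and Birgé & Massart (1995). The estimating function deletes diagonal terms, as is done for many weak instruments by Angrist, Imbens & Krueger (1999); see also Newey & Windmeijer (2009).

Section 2 contains the results on estimation and Section 3 those on testing. Section 4 presents the example behind the lower bound, and Section 5 discusses the limitations. All proofs are in the Appendix.

## 2. Rates of estimation of the centre

Let $d\ge2$, $0<s<1$ and $M\ge1$. Write $U(x):=x/\|x\|$ for $x\ne0$ and $U(0):=0$. Let $\sigma$ be the surface measure on the unit sphere $S$ of $\mathbb R^d$. The observations $X_1,\dots,X_n$ are independent copies of a vector $X$ with density $f$.

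**Assumption 1.** There is a point $\mu=\mu(f)$ such that $U(X-\mu)$ and $-U(X-\mu)$ have the same distribution.

**Assumption 2.** $f(x)=0$ for $\|x-\mu\|\ge M$, and $|f(x)-f(x')|\le M\|x-x'\|^s$ for all $x,x'$.

Roughness is measured through the weighted line integrals

$$
\ell(x):=\int_{-\infty}^{\infty}f(\mu+rx)\,|r|^{d-2}\,\mathrm dr,\qquad x\ne0 .
$$

This function is homogeneous of degree $1-d$. It already occurs in the theory of the spatial median: the derivative matrix $D_1$ of Rublík & Somorčík (2011), for the Euclidean norm, equals $\frac12\int_S(I_d-uu^\top)\ell(u)\,\mathrm d\sigma(u)$. By Assumption 2, $\ell$ is $s$-Hölder on $S$. We require that it be no smoother.

**Assumption 3.** For every $v$ with $\|v\|\le1/(2M)$,

$$
\int_{1/M\le\|x\|\le M}\{\ell(x+v)-\ell(x)\}^2\,\mathrm dx\ \ge\ M^{-2}\|v\|^{2s}.
$$

Let $\mathcal F(s,M)$ be the class of densities satisfying Assumptions 1–3. It increases with $M$. Theorem 1 of Rublík & Somorčík (2011) applies to every member, so their estimator has a non-degenerate normal limit there at the rate $n^{-1/2}$. Our first result shows that Assumption 3 is typical among $s$-Hölder densities.

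**Theorem 1.** *Let $\mathcal G$ be the set of $s$-Hölder densities that vanish outside the unit ball and are directionally symmetric around $0$. Measure distance in $\mathcal G$ by the $s$-Hölder seminorm of the difference. The members of $\mathcal G$ that belong to $\mathcal F(s,M)$ for some $M$ form an open dense subset of $\mathcal G$.*

Define

$$
\rho_n:=\begin{cases}n^{-(d+1)/(4s+2d-2)}&\text{if }4s+d\ge3,\\ n^{-2/(4s+1)}&\text{if }d=2\text{ and }s<1/4.\end{cases}\tag{1}
$$

Put $\rho_n^-:=\rho_n/\ln n$ if $(d,s)=(2,1/4)$, and $\rho_n^-:=\rho_n$ otherwise. The lower bound is as follows.

**Theorem 2.** *There are constants $M_0$ and $c>0$, depending only on $d$ and $s$, such that for $M\ge M_0$, all sufficiently large $n$ and every estimator $\check\mu_n$,*

$$
\sup_{f\in\mathcal F(s,M)}\Pr\nolimits_f\big(\|\check\mu_n-\mu\|\ge c\rho_n^-\big)\ge\tfrac14 .
$$

*This remains true if the supremum is restricted to centrally symmetric densities.*

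We now construct an estimator. It has one tuning constant $K\ge\sqrt d$, and we suppose that $n\ge\max\{K,2d+4\}$.

*Standardization.* From the first $\lfloor n/2\rfloor$ observations compute the inverse $W_n$ of the sample covariance matrix. From the same observations compute the affine-equivariant spatial median

$$
\tilde\mu:=\arg\min_\theta\sum_{i\le n/2}\|W_n^{1/2}(X_i-\theta)\| .
$$

Let $A$ be the matrix with $A^\top A=W_n$ for which $A(X_2-X_1,\dots,X_{d+1}-X_1)$ is upper triangular with positive diagonal. It exists and is unique almost surely. Transform the remaining $m:=\lceil n/2\rceil$ observations by $x\mapsto A(x-\tilde\mu)$, and call the results $Y_1,\dots,Y_m$.

*Comparison of opposite sectors.* For $0<h\le1$ let $k_h(t):=c_h\{1-(1-t)/h^2\}_+^2$, where $c_h$ is chosen so that $\int_Sk_h(y^\top u)\,\mathrm d\sigma(u)=1$ for $y\in S$. Define

$$
\begin{aligned}
\Phi_h(x,y)&:=k_h(y^\top U(x))-k_h(-y^\top U(x)),\\
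\Gamma_h(x,y)&:=\mathbf 1\{\|x\|\ge1/K\}\,\nabla_x\Phi_h(x,y),\\
\Psi_h(\theta)&:=\frac1{m(m-1)}\sum_{i\ne j}\int_S\Gamma_h(Y_i-\theta,y)\,\Phi_h(Y_j-\theta,y)\,\mathrm d\sigma(y).
\end{aligned}\tag{2}
$$

The factor $\Phi_h$ measures the imbalance of two opposite sectors of width about $h$. The factor $\Gamma_h$ estimates how this imbalance responds to a change of $\theta$.

*Refinement.* Put $\theta_0:=0$, $r_k:=2^{-k}n^{-1/5}$ and

$$
h(r):=r^{2/(d+1)}\ \text{ if }r\ge1/n,\qquad h(r):=Kr\ \text{ if }r<1/n.\tag{3}
$$

As long as $r_k\ge n^{-2}$, let $\theta_{k+1}$ minimize $\|\Psi_{h(r_k)}(\theta)\|$ over the points of the lattice $(r_k/K)\mathbb Z^d$ within distance $2r_k$ of $\theta_k$. Ties are broken lexicographically. If $\theta_{\rm end}$ is the last iterate, set

$$
\hat\mu_n:=\tilde\mu+A^{-1}\theta_{\rm end}.
$$

Note that the bandwidths (3) do not involve $s$.

**Theorem 3.** *The estimator $\hat\mu_n$ is affine-equivariant. Moreover, the following hold for all $s$ and $M$.*

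(I) *There is $K_0=K_0(d,s,M)$ such that for every fixed $K\ge K_0$,*

$$
\lim_{t\to\infty}\ \limsup_{n\to\infty}\ \sup_{f\in\mathcal F(s,M)}\Pr\nolimits_f\big(\|\hat\mu_n-\mu\|>t\rho_n\big)=0 .
$$

(II) *If $K=\ln n$, the estimator depends on neither $s$ nor $M$, and*

$$
\sup_{f\in\mathcal F(s,M)}\Pr\nolimits_f\big(\|\hat\mu_n-\mu\|>\rho_n(\ln n)^{2d+9}\big)\to0 .
$$

Thus $\rho_n$ is the exact minimax rate whenever $M\ge M_0$ and $(d,s)\ne(2,1/4)$. By part (II), a single estimator improves on the affine-equivariant spatial median by a power of $n$ at every density in the open dense set of Theorem 1.

## 3. Rates in multi-sample location tests

Consider $q\ge2$ independent samples with densities $f(x-\mu_a)$, $a=1,\dots,q$, where $f\in\mathcal F(s,M)$ is unknown and has centre $0$. Their sizes satisfy $n_a/n\to p_a>0$, where $n:=n_1+\dots+n_q$. The hypothesis is

$$
H_0:\ \mu_1=\dots=\mu_q .
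$$

For a given test, let $\mathcal E_n(\delta)$ be the sum of two suprema over $f$ and the $\mu_a$. The first is that of the type I error probability under $H_0$. The second is that of the type II error probability under $\max_{a,b}\|\mu_a-\mu_b\|\ge\delta$.

Let $\hat\mu^{(a)}$ be the estimator of Section 2 computed from the $a$th sample, with a fixed $K\ge K_0$. Let $W$ be the matrix $W_n$ of the first sample. The statistic

$$
A_3:=\max_{a,b}\|W^{1/2}(\hat\mu^{(a)}-\hat\mu^{(b)})\|
$$

is affine-invariant.

**Theorem 4.**

(I) *If $M\ge M_0$, there is $c>0$ such that every test satisfies $\mathcal E_n(c\rho_n^-)\ge1/2$ for all sufficiently large $n$.*

(II) *For every $\alpha>0$ there are $t$ and $t'$ such that the test rejecting $H_0$ when $A_3>t\rho_n$ satisfies $\limsup_n\mathcal E_n(t'\rho_n)\le\alpha$.*

By theorem 5 of Rublík & Somorčík (2011), their statistic $A_1$ has limiting power less than one against shifts of order $n^{-1/2}$. On $\mathcal F(s,M)$ such shifts are far above the detection boundary.

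## 4. An example

The following random density is used to prove Theorems 1, 2 and 4(I). Let $z(x):=(x_1,\dots,x_{d-1})^\top/x_d$ and $h_j:=2^{-j}$. Let $\mathcal Q_j$ be the set of dyadic cubes of side $h_j$ in $[0,1]^{d-1}$. Fix three functions:

- a smooth $\psi\not\equiv0$, supported in $[1/4,3/4]^{d-1}$, with $\int\psi=0$;
- a smooth, even, non-negative $\chi\not\equiv0$, supported in $\{1\le|t|\le2\}$;
- an even density $f_0$ of bounded support, with $\sqrt{f_0}$ smooth, equal to a constant $f_*>0$ on $\{\|x\|\le2\sqrt d+2\}$.

For $Q\in\mathcal Q_j$ let $\psi_Q$ be the copy of $\psi$ obtained by mapping the unit cube onto $Q$ by a dilation and a translation. With independent uniform signs $\xi_Q$, put

$$
b_Q(x):=\beta h_j^s\,\chi(x_d)\,\psi_Q(z(x)),\qquad f_\xi:=f_0+\sum_{j\ge2}\ \sum_{Q\in\mathcal Q_j}\xi_Qb_Q .\tag{4}
$$

We call the inner sum the $j$th layer. The constant $\beta>0$ is so small that the supremum norms of the layers add up to at most $f_*/2$.

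Each $b_Q$ is even, has integral zero and vanishes for $\|x\|>2\sqrt d$. Hence $f_\xi$ is a centrally symmetric density. The $j$th layer has supremum norm $O(h_j^s)$ and Lipschitz constant $O(h_j^{s-1})$, so $f_\xi$ is $s$-Hölder uniformly in $\xi$. Lemma 1 below shows that Assumption 3 holds almost surely for some $M$.

For $s=1/2$, the rate (1) is $n^{-3/4}$ in the plane and $n^{-2/3}$ in $\mathbb R^3$. For $d=2$ and $s=1/8$ it is $n^{-4/3}$. The proof of Theorem 2 shows that these rates cannot be improved even by a statistician who knows the construction (4) and lacks only the signs and the centre.

## 5. Discussion

The rate $n^{-1/2}$ of the affine-equivariant spatial median is not optimal for typical $s$-Hölder densities of bounded support. Theorems 2 and 3 give the exact exponent of the possible improvement. They also show that, at the level of rates, neither affine equivariance nor the weakening of central symmetry to directional symmetry costs anything.

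The results have limits. Smooth models, such as the normal and Cauchy distributions, lie outside the classes, and we claim nothing for $\hat\mu_n$ there. We have obtained neither a limit distribution nor practical values of the constants. At $(d,s)=(2,1/4)$ our bounds differ by the factor $\ln n$, and the exact order there remains open.

## Appendix: The proofs and related remarks

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$, $h$, $K$ or $\xi$. In the proof of Theorem 3 they depend only on $d$, $s$ and $M$.

We use the following stability property. If $X$ has a density in $\mathcal F(s,M)$ and $\|A\|,\|A^{-1}\|\le C$, then every translate of $AX$ has a density in $\mathcal F(s,M')$, where $M'$ depends only on $d$, $M$ and $C$. Indeed, Assumptions 1 and 2 are plainly preserved, and $\ell(x)$ is replaced by $|\det A|^{-1}\ell(A^{-1}x)$.

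### Proof of Theorem 1

**Lemma 1.** *Let $g$ be an $s$-Hölder density of bounded support, directionally symmetric around $0$, and let $0<\epsilon\le1$. Then almost surely $(1-\epsilon)g+\epsilon f_\xi\in\mathcal F(s,M)$ for some $M$.*

**Proof of Lemma 1.** Only Assumption 3 needs proof. Constants may depend on $g$ and $\epsilon$. Let $\ell$ be the line integral function of the mixture. Put $D:=\{x:1\le x_d\le2,\ z(x)\in[0,1]^{d-1}\}$ and

$$
I(v):=\int_D\{\ell(x+v)-\ell(x)\}^2\,\mathrm dx,\qquad0<\|v\|\le\tfrac12 .
$$

The function $\ell$ is $s$-Hölder on the $1/2$-neighbourhood of $D$, uniformly in $\xi$. A cube $Q\in\mathcal Q_j$ contributes $\epsilon\xi_Q\ell_Q$ to $\ell$, where

$$
\ell_Q(x)=\beta'h_j^s|x_d|^{1-d}\psi_Q(z(x)),\qquad\beta':=\beta\int\chi(t)|t|^{d-2}\,\mathrm dt>0 .
$$

Write $v=(v',v_d)$. Then

$$
z(x+v)-z(x)=\frac{v'-v_dz(x)}{x_d+v_d}.
$$

There is a cube $Q_v\in\mathcal Q_2$ on which $\|v'-v_dz\|\ge\|v\|/(16\sqrt d)$. If $|v_d|\le\|v\|/(4\sqrt d)$, any cube will do. Otherwise $|v_1-v_dz_1|\ge|v_d|/4$ holds either for all $z_1\in[0,1/4]$ or for all $z_1\in[3/4,1]$.

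Let $j$ be the smallest integer with $h_j<\|v\|/(40d)$, and let $Q\in\mathcal Q_j$ lie in $Q_v$. If $x\in D$ and $z(x)\in Q$, then $\|z(x+v)-z(x)\|$ exceeds the diameter of $Q$, so $\ell_Q(x+v)=0$. Condition on the signs of all layers other than the $j$th. By orthogonality of the remaining signs, the conditional mean of $I(v)$ is at least

$$
\epsilon^2\sum_{Q\in\mathcal Q_j,\ Q\subset Q_v}\int_D\ell_Q^2\ \ge\ c_0\|v\|^{2s}
$$

for a constant $c_0>0$.

The integrand of $I(v)$ is always at most $C\|v\|^{2s}$. Changing one sign of the $j$th layer affects it only on a set of measure at most $Ch_j^{d-1}$. There are $h_j^{1-d}$ such signs, so the Efron–Stein inequality bounds the conditional variance by $C\|v\|^{4s+d-1}$. Hence

$$
\Pr\big(I(v)<c_0\|v\|^{2s}/2\big)\le C\|v\|^{d-1}.\tag{5}
$$

We also have $|I(v)^{1/2}-I(w)^{1/2}|\le C\|v-w\|^s$. Each shell $2^{-l-1}\le\|v\|\le2^{-l}$ therefore contains a deterministic net, of cardinality bounded in $l$, with the following property: if $I(v)\ge c_0\|v\|^{2s}/2$ on the net, then $I(v)\ge c_0\|v\|^{2s}/8$ on the shell. By (5) and the Borel–Cantelli lemma, almost surely this bound holds for all sufficiently small $v$. Assumption 3 follows for $M$ large enough. □

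**Main part of the proof of Theorem 1.** Let $f\in\mathcal G\cap\mathcal F(s,M)$, and let $f'\in\mathcal G$ be at distance $\eta$ from $f$. On the annulus of Assumption 3, the increments of their line integral functions differ by at most $C\eta\|v\|^s$. Thus $f'\in\mathcal F(s,2M)$ for small $\eta$, which proves openness.

By the stability property we may rescale so that the ball defining $\mathcal G$ contains the support of $f_\xi$. Denseness then follows from Lemma 1 on letting $\epsilon\to0$. □

### Proof of Theorem 2

Let $H^2(P,P'):=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dP'})^2$. The metric $H$ dominates the total variation distance. Its square is jointly convex and is subadditive over products. For Poisson processes with intensities $\lambda$ and $\lambda'$,

$$
H^2\le\int(\sqrt\lambda-\sqrt{\lambda'})^2.\tag{6}
$$

**Lemma 2.** *Let $\nu$ be a finite measure on a set $E$. Let $\phi$ and $\phi'$ have $\nu$-integral zero and be bounded in absolute value by $\varepsilon\le1/2$. Suppose that $B:=\varepsilon^2\nu(E)\le B_0$. Let $\Pi_\phi$ be the equal mixture of the Poisson processes with intensity measures $(1+\phi)\nu$ and $(1-\phi)\nu$. Then*

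$$
H^2(\Pi_\phi,\Pi_{\phi'})\le C(B_0)\,B\int(\phi-\phi')^2\,\mathrm d\nu .
$$

**Proof of Lemma 2.** Let $\omega_1,\dots,\omega_N$ be a Poisson process with intensity measure $\nu$. Put $w:=(1-\varepsilon^2)^{-1/2}\le1+\varepsilon^2$. The density of $\Pi_\phi$ with respect to this process is

$$
L_\phi=\tfrac12\prod_i\{1+\phi(\omega_i)\}+\tfrac12\prod_i\{1-\phi(\omega_i)\}\ \ge\ w^{-N},
$$

by the inequality between arithmetic and geometric means. Hence $H^2\le\mathrm E\,w^N(L_\phi-L_{\phi'})^2$.

The formula $\mathrm E\prod_ig(\omega_i)=\exp\int(g-1)\,\mathrm d\nu$ gives

$$
\mathrm E\,w^NL_\phi L_{\phi'}=e^{(w-1)\nu(E)}\cosh(w\langle\phi,\phi'\rangle),
$$

with the inner product of $L_2(\nu)$. The same formula holds for the pairs $(\phi,\phi)$ and $(\phi',\phi')$. Expanding the hyperbolic cosines, we obtain

$$
H^2\le e^{B}\sum_{k=2,4,\dots}\frac{w^k}{k!}\,\|\phi^{\otimes k}-\phi'^{\otimes k}\|^2\le e^{B}\sum_{k\ge2}\frac{w^k}{k!}\,k^2B^{k-1}\|\phi-\phi'\|^2 .
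$$

The last step is a telescoping sum, using $\|\phi\|^2,\|\phi'\|^2\le B$. □

**Lemma 3.** *Let $q\ge1$ and $0<\delta\le1$, and let $e_1$ be the first unit vector. Draw $\xi$, and then draw $q$ independent samples of sizes at most $n$. Under $\mathbb P_0$ all samples have density $f_\xi$. Under $\mathbb P_1$ the density of the first sample is $f_\xi(x-\delta e_1)$ instead. Put $h_*:=n^{-1/(2s+d-1)}$. For large $n$, the total variation distance between the laws of the data under $\mathbb P_0$ and $\mathbb P_1$ is at most*

$$
C\sqrt n\,\delta h_*^{s-1}+Cn\sum_{j:\,h_j\le h_*}h_j^{2s+(d-1)/2}\min\{1,\delta/h_j\},\tag{7}
$$

*where $C$ depends only on $d$, $s$ and $q$.*

**Proof of Lemma 3.** Replace the sample sizes by independent Poisson variables with mean $2n$. Their law is the same under both hypotheses, and for large $n$ they all exceed $n$ with probability at least $1/2$. It therefore suffices to bound $H$ for the Poisson samples by (7).

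Regard these samples as one process on $\{1,\dots,q\}\times\mathbb R^d$. By *shifting* a function we mean translating it by $\delta e_1$ on the first copy of $\mathbb R^d$ only. We pass from $\mathbb P_0$ to $\mathbb P_1$ by shifting first $f_0$ and then the layers, one at a time. After $k$ layers the remaining distance is at most $C\sqrt n\,h_k^s$, by (6) and convexity, and this tends to zero. So it is enough to add the distances of the individual steps.

All layers, shifted or not, are supported in $\{\|x\|\le2\sqrt d+1\}$. There $f_0$ and its shift equal $f_*$, and every intermediate intensity lies between $nf_*$ and $3nf_*$.

*The function $f_0$ and the layers with $h_j>h_*$.* Condition on all signs and use (6). Shifting $f_0$ costs at most $C\sqrt n\,\delta$, because $\sqrt{f_0}$ is Lipschitz with bounded support. Shifting the $j$th layer costs at most $C\sqrt n\,\delta h_j^{s-1}$. Since $s<1$, these costs add up to the first term of (7).

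*The layers with $4\delta\le h_j\le h_*$.* Condition on the signs of all other layers, and let $\nu$ be the intensity measure with the $j$th layer removed. The sets

$$
E_Q:=\{1,\dots,q\}\times\{x:1\le|x_d|\le2,\ z(x)\in Q\},\qquad Q\in\mathcal Q_j,
$$

are disjoint up to null sets. The shift changes $z(x)$ by at most $\delta\le h_j/4$ when $|x_d|\ge1$. Hence both $b_Q$ and its shift vanish outside $E_Q$. Before and after the step, the restrictions of the process to the sets $E_Q$ and to the complement of their union are independent. The law of the last restriction does not change.

On $E_Q$ apply Lemma 2, with $\phi$ and $\phi'$ equal to $2nb_Q$ and its shift, each divided by the density of $\nu$. Here

$$
\varepsilon\le Ch_j^s,\qquad\nu(E_Q)\le Cnh_j^{d-1},\qquad|\phi-\phi'|\le C\delta h_j^{s-1}.
$$

For large $n$ we have $\varepsilon\le1/2$, and $B\le Cnh_j^{2s+d-1}\le C$ because $h_j\le h_*$. Summing over the $h_j^{1-d}$ cubes gives

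$$
H^2\le Cn^2h_j^{4s+d-1}(\delta/h_j)^2 .
$$

*The layers with $h_j\le h_*$ and $h_j<4\delta$.* First remove the layer and then insert its shift. Each operation is handled as above with $\phi'=0$, using the shifted sets $E_Q$ for the second. Each has $H^2\le Cn^2h_j^{4s+d-1}$.

The last two cases give the second term of (7). □

**Main part of the proof of Theorem 2.** By Lemma 1 with $\epsilon=1$, we can choose $M_0$ so that $\Pr(f_\xi\notin\mathcal F(s,M_0))\le1/8$. Put $\kappa:=2s+(d-1)/2$ and note that

$$
\sqrt n\,h_*^{s-1}=nh_*^{\kappa-1}=n^{(d+1)/(4s+2d-2)}.
$$

There are three cases.

- If $4s+d>3$, then $\kappa>1$ and the sum in (7) is at most $C\delta h_*^{\kappa-1}$. So (7) is at most $C\delta/\rho_n$.
- If $d=2$ and $s<1/4$, then $\kappa<1$ and the sum is at most $C\delta^\kappa$. Here $\rho_n=n^{-1/\kappa}\le n^{-3/(4s+2)}$, so (7) is at most $C\{\delta/\rho_n+(\delta/\rho_n)^\kappa\}$.
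- If $(d,s)=(2,1/4)$, then $\kappa=1$ and (7) is at most $Cn\delta\{1+\ln(1/\delta)\}$.

In every case, (7) is at most $1/4$ for $\delta=2c\rho_n^-$, provided that $c$ is small and $n$ is large.

Every test of $\mathbb P_0$ against $\mathbb P_1$ then has error probabilities adding up to at least $3/4$. Discarding the event $f_\xi\notin\mathcal F(s,M_0)$ reduces this sum by at most $2/8$. Thus, for every test,

$$
\text{the two worst-case error probabilities over the class add up to at least }\tfrac12.\tag{8}
$$

Take $q=1$ and consider the test that selects whichever of $0$ and $\delta e_1$ is nearer to $\check\mu_n$. It errs only if $\|\check\mu_n-\mu\|\ge\delta/2$, so the theorem follows from (8). All densities used are centrally symmetric. □

### Proof of Theorem 3

Assumption 2 gives $f\le M^2$. Consequently, a slab of width $t$ has probability at most $Ct$. For $\|\theta-\mu\|\le M$, the density of $U(X-\theta)$ on $S$ is bounded by $C$.

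**Lemma 4.** *With probability tending to one uniformly over $\mathcal F(s,M)$, we have $\|A\|,\|A^{-1}\|\le C$ and $\|A(\tilde\mu-\mu)\|\le n^{-1/5}$.*

**Proof of Lemma 4.** By the slab bound and the bounded support, the eigenvalues of the covariance matrix of $X$ lie in a fixed compact subset of $(0,\infty)$. The sample covariance matrix is uniformly consistent, and the first assertion follows.

For a fixed matrix $G$ with $\|G\|,\|G^{-1}\|\le C$, let $R_G(\theta):=\mathrm E\|G(X-\theta)\|$. Its gradient vanishes at $\mu$ by Assumption 1. With $V:=G(X-\theta)$, its Hessian is

$$
G^\top\,\mathrm E\big[\{I_d-U(V)U(V)^\top\}/\|V\|\big]\,G .
$$

This is at least $cI_d$ for $\|\theta-\mu\|\le M$, because $\|V\|$ and the density of $U(V)$ are bounded. Hence $R_G(\theta)-R_G(\mu)\ge c\|\theta-\mu\|^2$ on that ball. The ball contains the data and therefore $\tilde\mu$.

Apply Hoeffding's inequality on a net of mesh $1/n$ in $(G,\theta)$. It shows that the empirical version of $R_G(\theta)$ is uniformly within $C(\ln n/n)^{1/2}$ of $R_G(\theta)$, with probability tending to one uniformly in $f$. Taking $G=A$ gives $\|\tilde\mu-\mu\|\le C(\ln n/n)^{1/4}=o(n^{-1/5})$. □

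For a bounded function $g$ on $S$ and $v\in\mathbb R^d$, define

$$
T_vg(y):=\int_Sk_h'(y^\top u)\,v^\top\{y-(y^\top u)u\}\,g(u)\,\mathrm d\sigma(u),\qquad y\in S.
$$

Let $\|\cdot\|_2$ and $\|\cdot\|_\infty$ be the usual norms on $S$. Let $\|g\|_{(s)}$ be the sum of $\|g\|_\infty$ and the $s$-Hölder seminorm of $g$.

**Lemma 5.** *Let $\|v\|=1$.*

(I) $\|T_vg\|_\infty\le Ch^{-1}\|g\|_\infty$ *and* $\|T_vg\|_\infty\le Ch^{s-1}\|g\|_{(s)}$.

(II) *If $f\in\mathcal F(s,M)$ and $h\le c$, then $\|T_v\ell\|_2\ge ch^{s-1}$.*

**Proof of Lemma 5.** The functions $k_h(y^\top u)$ and $k_h'(y^\top u)$ vanish unless $\|u-y\|\le\sqrt2h$, which defines a cap of measure at most $Ch^{d-1}$. They are bounded by $Ch^{1-d}$ and $Ch^{-1-d}$ respectively. On the cap $\|y-(y^\top u)u\|\le\sqrt2h$, and the first bound in (I) follows.

Let $\bar g(y):=\int_Sk_h(y^\top u)g(u)\,\mathrm d\sigma(u)$, extended to $\mathbb R^d\setminus\{0\}$ with homogeneity of degree $1-d$. Differentiating in the direction $v$ at $y\in S$ gives

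$$
\partial_v\bar g(y)+T_vg(y)=\int_Sk_h'(y^\top u)(1-y^\top u)\,v^\top(u+y)\,g(u)\,\mathrm d\sigma(u)-(d-1)(v^\top y)\,\bar g(y).
$$

Since $1-y^\top u\le h^2$ on the cap,

$$
\|\partial_v\bar g+T_vg\|_\infty\le C\|g\|_\infty.\tag{9}
$$

For $g\equiv1$ this yields $\|T_v1\|_\infty\le C$. Writing $g(u)=g(y)+\{g(u)-g(y)\}$ in the definition of $T_vg(y)$ now gives the second bound in (I).

For (II), Assumption 2 gives $\|\ell\|_{(s)}\le C$. Hence $|\ell-\bar\ell|\le Ch^s$ on the annulus $1/(2M)\le\|x\|\le2M$. Apply Assumption 3 to $tv$, where $0<t\le1/(2M)$, and replace $\ell$ by $\bar\ell$. By Minkowski's inequality and the homogeneity of $\partial_v\bar\ell$,

$$
M^{-1}t^s\le Ct\,\|\partial_v\bar\ell\|_2+Ch^s .
$$

Take $t=Nh$, where the constant $N$ satisfies $M^{-1}N^s\ge2C$. This is permissible for small $h$, and it gives $\|\partial_v\bar\ell\|_2\ge ch^{s-1}$. Since $h^{s-1}\to\infty$ as $h\to0$, (9) completes the proof. □

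**Lemma 6.** *Let $Y_1,\dots,Y_m$ be independent with a density $f\in\mathcal F(s,M)$ that has centre $\mu$. There are positive constants $c_1$, $C_1$ and $K_1$ such that, for $K\ge K_1$, $h\le c$ and $\|\theta-\mu\|\le3h/K$,*

$$
c_1h^{2s-2}\|\theta-\mu\|\le\|\mathrm E\Psi_h(\theta)\|\le C_1h^{2s-2}\|\theta-\mu\|,\tag{10}
$$

$$
\mathrm E\|\Psi_h(\theta)-\mathrm E\Psi_h(\theta)\|^2\le CK^2\big(m^{-1}h^{2s-2}+m^{-2}h^{-d-1}\big).\tag{11}
$$

**Proof of Lemma 6.** For $u\in S$ let $\ell_\theta(u):=\int f(\theta+ru)|r|^{d-2}\,\mathrm dr$. Let $\ell_\theta^K(u)$ be the same integral over $|r|\ge1/K$. By Assumption 2,

$$
\|\ell_\theta-\ell\|_\infty\le C\|\theta-\mu\|^s\le C(h/K)^s,\qquad\|\ell_\theta-\ell_\theta^K\|_{(s)}\le C/K.\tag{12}
$$

In polar coordinates around $\theta$,

$$
\mathrm E\,v^\top\nabla_x\Phi_h(Y_1-\theta,\cdot)=T_v\ell_\theta,\qquad\mathrm E\,v^\top\Gamma_h(Y_1-\theta,\cdot)=T_v\ell_\theta^K .
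$$

Put $\bar\Phi:=\mathrm E\,\Phi_h(Y_1-\theta,\cdot)$ and $\eta:=\theta-\mu$. Because $\Phi_h$ is an odd function of $U(x)$, Assumption 1 gives $\mathrm E\,\Phi_h(Y_1-\mu,\cdot)=0$. The segment from $\mu$ to $\theta$ almost surely avoids $Y_1$, and $\mathrm E\|Y_1-\theta'\|^{-1}$ is bounded for $\theta'$ on it. Integrating along the segment therefore gives

$$
\bar\Phi=-\int_0^1T_\eta\ell_{\mu+t\eta}\,\mathrm dt .
$$

By (12) and Lemma 5(I),

$$
\|\bar\Phi+T_\eta\ell\|_\infty\le CK^{-s}h^{s-1}\|\eta\|,\qquad\|T_v\ell_\theta^K-T_v\ell\|_\infty\le CK^{-s}h^{s-1}\|v\|.\tag{13}
$$

Now $v^\top\mathrm E\Psi_h(\theta)=\int_S(T_v\ell_\theta^K)\,\bar\Phi\,\mathrm d\sigma$. By (13) and Lemma 5(I), this differs from $-\int_S(T_v\ell)(T_\eta\ell)\,\mathrm d\sigma$ by at most $CK^{-s}h^{2s-2}\|v\|\|\eta\|$. The upper bound in (10) follows from Lemma 5(I). The lower bound follows from Lemma 5(II) on taking $v=-\eta$ and $K_1$ large.

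For (11), let $\Lambda(Y_i,Y_j)$ denote the integral in (2). The kernel bounds in the proof of Lemma 5 give, for every $x$,

$$
\int_S\|\Gamma_h(x,y)\|\,\mathrm d\sigma(y)\le\frac{CK}h,\qquad\int_S|\Phi_h(x,y)|\,\mathrm d\sigma(y)\le2,\qquad|\Phi_h|\le Ch^{1-d}.
$$

By (13), $\|\bar\Phi\|_\infty\le Ch^s$ and $\|T_v\ell_\theta^K\|_\infty\le Ch^{s-1}\|v\|$. Thus both $\mathrm E(\Lambda(Y_1,Y_2)\mid Y_1)$ and $\mathrm E(\Lambda(Y_1,Y_2)\mid Y_2)$ are bounded in norm by $CKh^{s-1}$.

Furthermore, $\|\Lambda\|\le CKh^{-d}$. Also, $\Lambda(Y_1,Y_2)=0$ unless $U(Y_1-\theta)$ is within $3h$ of $\pm U(Y_2-\theta)$, an event of probability at most $Ch^{d-1}$. Hence $\mathrm E\|\Lambda\|^2\le CK^2h^{-d-1}$. The variance formula for a U-statistic of order two, applied to the symmetrized kernel, gives (11). □

**Main part of the proof of Theorem 3.** Under a transformation $x\mapsto Gx+b$ of the data, $\tilde\mu$ becomes $G\tilde\mu+b$ and $A$ becomes $AG^{-1}$. The $Y_i$ are unchanged, so $\hat\mu_n$ is affine-equivariant.

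Condition on the first half of the sample, and suppose that the event of Lemma 4 occurs. The $Y_i$ are then independent with a density in $\mathcal F(s,M')$. Its centre $\mu':=A(\mu-\tilde\mu)$ satisfies $\|\theta_0-\mu'\|\le r_0$. We use Lemma 6 with $M'$ in place of $M$ and take

$$
K\ge K_0:=\max\{K_1,\ \sqrt d,\ 4\sqrt d\,C_1/c_1\}.
$$

For fixed $K$, and also for $K=\ln n$, all bandwidths satisfy $Kr_k\le h(r_k)\le c$ when $n$ is large.

Call step $k$ *good* if, with $h=h(r_k)$,

$$
\|\Psi_h(\theta)-\mathrm E\Psi_h(\theta)\|\le c_1h^{2s-2}r_k/8
$$

at every point of $(r_k/K)\mathbb Z^d$ within $3r_k$ of $\mu'$. There are at most $(7K)^d$ such points, and they do not depend on the $Y_i$. By (11) and Chebyshev's inequality, step $k$ fails to be good with probability at most $CK^{d+2}\pi(r_k)$, where

$$
\pi(r):=\frac{h(r)^{2-2s}}{nr^2}+\frac{h(r)^{3-d-4s}}{n^2r^2}.
$$

Suppose that $\|\theta_k-\mu'\|\le r_k$ and that step $k$ is good. All candidates for $\theta_{k+1}$ lie within $3r_k$ of $\mu'$, and one of them lies within $\sqrt d\,r_k/K$ of $\mu'$. Comparing $\theta_{k+1}$ with that candidate and using (10) gives

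$$
c_1\|\theta_{k+1}-\mu'\|\le C_1\sqrt d\,r_k/K+c_1r_k/4\le c_1r_{k+1}.
$$

Let $t\ge1$. Since $\rho_n>n^{-2}$, every step with $r_k\ge t\rho_n$ is carried out. If all these steps are good, then by induction the first index $k$ with $r_k<t\rho_n$ satisfies $\|\theta_k-\mu'\|\le r_k$. The later steps move the iterate by at most $4r_k$ in total. Hence $\|\hat\mu_n-\mu\|\le Ct\rho_n$.

It remains to sum $\pi(r_k)$ over $r_k\ge t\rho_n$. Put $\gamma:=(4s+2d-2)/(d+1)$. For $r\ge1/n$, (3) gives

$$
\pi(r)=n^{-1}r^{-\gamma}+(n^{-1}r^{-\gamma})^2 .
$$

If $4s+d\ge3$, then $\gamma\ge1$ and $\rho_n=n^{-1/\gamma}\ge1/n$, so the sum is at most $C/t$.

If $d=2$ and $s<1/4$, then $\gamma<1$, and the steps with $r_k\ge1/n$ contribute at most $Cn^{\gamma-1}$. For $\rho_n\le r<1/n$,

$$
\pi(r)\le K^2\big(n^{-1}r^{-2s}+n^{-2}r^{-1-4s}\big)\le2K^2(\rho_n/r)^{1/2},
$$

so the remaining steps contribute at most $CK^2t^{-1/2}$.

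In both cases, uniformly over $\mathcal F(s,M)$,

$$
\Pr\nolimits_f\big(\|\hat\mu_n-\mu\|>Ct\rho_n\big)\le CK^{d+4}\big(t^{-1/2}+n^{-c}\big)+o(1),
$$

where the last term comes from Lemma 4. For fixed $K$ this proves (I). Taking $K=\ln n$ and $t=(\ln n)^{2d+9}/C$ proves (II). □

### Proof of Theorem 4

Part (I) is (8), with Lemma 3 applied to $q$ samples.

For (II), note that $\rho_{n_a}/\rho_n$ is bounded. By Theorem 3(I), $\max_a\|\hat\mu^{(a)}-\mu_a\|=O_P(\rho_n)$ uniformly in $f$ and the $\mu_a$. By Lemma 4, the eigenvalues of $W$ lie in a fixed compact subset of $(0,\infty)$ with probability tending uniformly to one. Hence, uniformly,

$$
c\max_{a,b}\|\mu_a-\mu_b\|-O_P(\rho_n)\le A_3\le C\max_{a,b}\|\mu_a-\mu_b\|+O_P(\rho_n).
$$

It suffices to choose first $t$ and then $t'$ large enough. □
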